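# Interactive Proofs without Secrets for Label-Invariant Distribution Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-invariant properties of a distribution over $[N]$ can be verified with about $\sqrt N$ samples and communication using secret coins [Herman and Rothblum, FOCS 2023], and with about $N^{2/3}$ using public coins [Herman, RANDOM 2024]. The public-coin model removes two abilities at once: the verifier cannot hide anything, and it cannot show its samples to the prover. We ask which of the two accounts for the gap, and prove that it is the second.

Our main result is a 2-message, doubly-efficient protocol in which the verifier publishes every coin and every sample as it is drawn. It verifies the distance from any label-invariant property to accuracy $\rho$ with $O(\sqrt N/\rho^2)$ samples and $O(\sqrt N\log N/\rho^2)$ bits. The sample complexity is optimal up to a constant factor, even among protocols with secrets.

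We also determine how many samples must be published. For constant accuracy, $p$ published samples give cost $\widetilde\Theta(N/p)$ when $N^{1/3}\le p\le N^{1/2}$. Fewer than $N^{1/3}$ give no polynomial improvement over public coins.

## 1 Introduction

An untrusted prover who knows a distribution $D$ can help a verifier who has only a few samples from it [CG18]. The best understood case is that of *label-invariant* properties, which are preserved by permutations of the domain. Estimating the entropy of $D$, or its distance from uniform, takes nearly $N$ samples [VV11a, VV11b]. Verifying these quantities takes only about $\sqrt N$ samples and communication [HR22, HR23].

Both of those protocols use secrets. In [HR23], the verifier mixes samples from $D$ with uniform elements, and soundness rests on the prover not knowing which are which. Herman [Her24] removed the secrets at cost $\widetilde O(N^{2/3})$, in the public-coin model of Chiesa and Gur. As he notes, that model also forbids the verifier from sending samples.

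These are different restrictions. An Arthur–Merlin verifier reveals its randomness as it obtains it, and a distribution verifier has two sources of randomness: coins and samples. It is natural to let it reveal both.

> *What can be verified if the prover sees everything the verifier sees, as soon as the verifier sees it?*

We call such protocols **public-sample** protocols. In each round the verifier draws fresh coins and samples and publishes all of them. After the prover's last message, it draws one more batch and decides. We write $p$ for the number of samples published before that last message, $s$ for the total number of samples, and $c$ for the number of bits the prover sends. The model of [CG18, Her24] is the case $p=0$.

### 1.1 This Work: Public-Sample Protocols for Label-Invariant Properties

Throughout, $N$ is sufficiently large, $\Delta$ is total variation distance, and $U$ is uniform over $[N]$.

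**Theorem 1.1 (Main result).** *There is a constant $C_0$ for which the following holds. Let $\mathcal P$ be label-invariant, let $\rho=\varepsilon_f-\varepsilon_c\ge N^{-1/5}$, and let $C_0\rho^{-4}\log^2N\le p\le\sqrt N/\rho^2$. There is a 2-message public-sample protocol that publishes $p$ samples and satisfies:*

- ***Completeness:*** *if $\Delta(D,\mathcal P)\le\varepsilon_c$, the honest prover is accepted with probability at least $0.9$.*
- ***Soundness:*** *if $\Delta(D,\mathcal P)\ge\varepsilon_f$, every prover is rejected with probability at least $0.9$.*
- ***Efficient verifier:*** *it uses $s=O(N/(p\rho^4))$ samples, and the total communication is $O(p\log N)$ bits. Its time is $\widetilde O(s)$, plus the time to approximate, within $\rho/5$, the distance of one explicit histogram from $\mathcal P$.*
- ***Efficient prover:*** *it uses $O(N\log N/\rho^2)$ samples and $\widetilde O(N/\rho^2)$ time.*

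The largest value of $p$ gives $s=O(\sqrt N/\rho^2)$. No interactive proof does better, since a prover does not help in testing uniformity [CG18], which needs $\Omega(\sqrt N/\rho^2)$ samples [Pan08]. At the same cost we verify the distance between $D$ and a second distribution, either explicit or unknown (Corollary 4.7).

The dependence on $p$ is also optimal up to a constant factor, unless the protocol is about as expensive as Herman's.

**Theorem 1.2 (Published samples are necessary).** *Let $N^{-1/5}\le\rho\le1/8$. Consider a public-sample protocol, with any number of rounds, that accepts when $\Delta(D,U)\le\frac14$ and rejects when $\Delta(D,U)\ge\frac14+\rho$. If $s,c\le (N/\rho^2)^{2/3}/\log^2N$, then*
$$p\cdot s=\Omega(N/\rho^4).$$

For constant $\rho$, this determines the optimal cost (samples plus communication) of verifying the distance from uniform:

| Published samples allowed | Optimal cost | Protocol |
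|---|---|---|
| $0\le p\le N^{1/3}$ | $\widetilde\Theta(N^{2/3})$ | [Her24] |
| $N^{1/3}\le p\le N^{1/2}$ | $\widetilde\Theta(N/p)$ | Theorem 1.1 |
| $p\ge N^{1/2}$ | $\widetilde\Theta(N^{1/2})$ | Theorem 1.1 |

**Comparison with secret-coin protocols.** The protocols of [HR22, HR23] cost $\widetilde O(\sqrt N)\cdot\mathsf{poly}(1/\rho)$. Theorem 1.1 keeps the two messages and the quasi-linear prover of [HR23], removes the secrets, and attains the optimal sample complexity.

Removing the secrets also makes the proof transferable. Once a trusted source has posted the first message, the prover's reply is a certificate that anyone can check against their own samples. The posted samples must really come from $D$, so a hash function cannot stand in for that source.

**Comparison with Chiesa and Gur.** They showed that a public-coin protocol yields a tester whose sample complexity is the product of the protocol's samples and communication. We extend this to public samples, counting only the prover's bits.

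**Theorem 1.3.** *If a promise problem has a public-sample protocol, with any number of rounds, then it has a tester using $O(s(c+1))$ samples.*

For suitable constants $\varepsilon_c<\varepsilon_f$, tolerant uniformity testing needs $\Omega(N/\log N)$ samples [VV11b]. For such constants, the communication in Theorem 1.1 is therefore optimal up to $O(\log^2N)$ at every point of the trade-off.

Theorem 1.3 also shows that secrets can help on individual problems. *Farness* from uniform has a secret-coin proof with $O(1)$ samples and $O(\log N)$ bits (see [CPS+26]), but without secrets it needs $s(c+1)=\Omega(N/\log N)$. So the Goldwasser–Sipser transformation [GS86] has no cost-preserving analogue, even when samples may be published.

### 1.2 Further Related Works

The closest protocol to ours is that of [HR22]. It combines a collision test on tagged samples with an upper bound on the entropy, which it proves using secrets and an inefficient prover. We keep this outline. The new ingredients are a public-coin entropy bound with an efficient prover, and a single statistic that combines the two parts without bucketing.

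General bounded-depth properties are treated in [HR24]. The arguments of [HR25] cost $\widetilde O(\sqrt N/\rho^2)$, but they bind the prover cryptographically and are only computationally sound. Du et al. [DDTZ26] remove private coins from protocols that are strongly differentially private, and note the gap between [Her24] and the known lower bound. Ngo and Kim [NK26] study publicly verifiable certificates for statistical algorithms.

Several of our tools are borrowed:

- Scoring a prover's claims comes from rational proofs [AM12], and writing a score as an integral over thresholds is classical [Sch89].
- Our subsampling is the threshold sampling that underlies [DLT07].
- Masking light collisions by heavy ones comes from closeness testing [BFR+13].
- Lemma 5.1 adapts the reduction to testing against independence in [HLPS19], which builds on [AC86].
- Theorem 1.3 subsamples a game tree, as in [GH98].

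## 2 Technical Overview

We work with $M=(D+U)/2$, whose probabilities are all at least $a=1/(2N)$. The verifier publishes $z_1,\dots,z_p\sim M$, and the prover replies with *tags* $\pi_i$ that should equal $M(z_i)$. Correct tags reveal the histogram of $D$.

**A score for the tags.** The function $\pi\mapsto\ln\pi+u/\pi-1$ has its unique minimum, $\ln u$, at $\pi=u$. Hence
$$A=\frac1p\sum_i\Big(\ln\pi_i+\frac{M(z_i)}{\pi_i}-1\Big)$$
is about $-H(M)$ for correct tags, where $H$ is the entropy, and is larger for incorrect ones. The score is affine in $M$, so fresh samples can estimate it. However, the verifier does not know $H(M)$, so it does not know what score to expect.

**A score with the opposite minimum.** We use the identity
$$\int_a^1\sum_x\min\{1,M(x)/\theta\}\,d\theta=H(M)+\tfrac12.\tag{1}$$
Fix $\theta$, and let the prover choose for each $x$ whether to be charged $1$ or $M(x)/\theta$. Its total charge is affine in $M$, and is at least the sum of the minima.

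To shorten the message, public coins select a $p\theta$ fraction of the domain, and only selected elements are charged. Over all $\theta$ together, the honest prover then names only about $p$ elements. Rescaling and integrating gives a score $B$ that is about $+H(M)$ for an honest prover, and that lying cannot decrease.

**The test.** The verifier checks that $A+B$ is close to zero. The unknown entropy cancels, so any excess in $A$ is visible. This holds for every reply, whatever the prover knows.

**Why samples must be published.** A cheating prover may claim that elements of probability $(1\pm\epsilon)/N$ all have probability $1/N$. This leaves an excess of collisions. When $ps\ll N/\epsilon^4$, too few collisions involve published samples for the excess to show there.

To hide the excess in the final batch, we add elements of probability $2/N,4/N,8/N,\dots$. Given only a short transcript, the verifier cannot tell whether the excess lies at one scale or the next. A hybrid argument moves it to the heaviest scale, where it is smaller than the sampling noise.

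## 3 Preliminaries

Let $a=1/(2N)$ and $L=\ln(2N)$. For a distribution $Q$ let $M_Q=(Q+U)/2$, and write $M=M_D$. Entropy and information are in nats. The *histogram* of $Q$ lists its distinct probabilities with their multiplicities.

**Definition 3.1 (Public-sample protocol).** In round $i$, the verifier draws a batch $\omega_i$ of fresh coins and samples and sends it to the prover, who replies with $c_i$ bits. Batch sizes and reply lengths are fixed in advance. After the last reply, the verifier draws a final batch and decides as a function of all batches and replies. Unless stated otherwise, the completeness and soundness errors are at most $1/3$.

We measure the error of a tag as in [Her24], by
$$d(u,v)=1-\min\{u/v,\;v/u\}=1-e^{-|\ln u-\ln v|}.$$
This is a metric on the positive reals, bounded by $1$.

**Definition 3.2.** Tags $(\pi_i)$ for $(z_i)$ are *$\sigma$-accurate* if $\frac1p\sum_i d(\pi_i,M(z_i))\le\sigma$.

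Let $\psi(u)=u-1-\ln u$. Elementary calculus gives
$$\psi(u)\ge\tfrac12d(u,1)^2,\qquad u\le2+2\psi(u),\qquad \psi(u)\le(u-1)^2\ \text{ for }u\ge\tfrac12.\tag{2}$$

## 4 Public-Sample Protocol for Verified Tagged Sample

**Theorem 4.1.** *Let $C$ be a sufficiently large constant, $\sigma\in(0,1)$, and $CL^2/\sigma^4\le p\le N^{0.9}$. Protocol 4.1.1 publishes $p$ samples, draws $n=\lceil CN/(p\sigma^4)\rceil$ more, and communicates $O(p\log N)$ bits. The verifier runs in time $\widetilde O(p+n)$, and:*

- ***Completeness.*** *The honest prover uses $O(NL/\sigma^2)$ samples and $\widetilde O(N/\sigma^2)$ time, and is accepted with probability at least $0.93$.*
- ***Soundness.*** *With probability at least $0.97$ over the first message, every reply whose tags are not $\sigma$-accurate is rejected with probability at least $0.99$.*

Set $\delta=\sigma^2/20$ and $\gamma=\sigma/100$, and define
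$$w(\theta)=\max\Big\{1,\frac1{p\theta}\Big\},\qquad \phi(v)=\int_v^1\frac{w(\theta)}{\theta}\,d\theta.$$
Before the interaction, the honest prover computes a distribution $Q$ with $O(L/\sigma)$ distinct probabilities. By Proposition A.3, with probability at least $0.99$ it satisfies
$$|M_Q(x)-M(x)|\le\gamma M(x)\quad\text{for all }x.\tag{3}$$

> **Protocol 4.1.1: Tagging without secrets**
>
> 1. **V:** Draw $z_1,\dots,z_p\sim M$, publishing all coins and samples used. For a prime $R\in[N^3,2N^3]$, publish uniform $h_0,h_1\in\mathbb Z_R$. These define thresholds
> $$t(x)=\max\Big\{a,\ \frac{1+((h_1x+h_0)\bmod R)}{pR}\Big\}.$$
> 2. **P:** Send the tags $\pi_i=M_Q(z_i)$. Send the function $q(x)=\max\{t(x),M_Q(x)\}$, by listing the pairs $(x,q(x))$ with $q(x)\ne t(x)$.
> 3. **V:** Let $f(y)=\frac1p\sum_{i:z_i=y}1/\pi_i$. Reject unless the list has at most $100p$ entries, all $\pi_i\in[a,1]$, all $q(x)\in[t(x),1]$, and $\max_y f(y)\le80N/p$.
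> 4. **V:** Draw $y_1,\dots,y_n\sim M$ and compute
> $$\widehat S=\frac1p\sum_i\ln\pi_i+\sum_x\int_{t(x)}^{q(x)}w(\theta)\,d\theta+\frac1n\sum_j\big(f(y_j)+\phi(q(y_j))\big)-\frac32 .$$
> Reject if $\widehat S>6\delta$. Otherwise output $((z_i,\pi_i))_{i\in[p]}$.

All numbers sent are rationals of $O(\log N)$ bits. Only listed elements contribute to the sum over $x$, and the integrals have closed forms. The analysis leaves slack in the numerical tests, so $O(\log N)$-bit arithmetic suffices. This gives the stated complexity.

The thresholds are pairwise independent, and
$$1-2N^{-2}\le w(\theta)\Pr[t(x)\le\theta]\le1\qquad\text{for }\theta\in[a,1].\tag{4}$$

Over the final batch, $\widehat S$ has expectation $S=A+B$, where
$$A=\frac1p\sum_i\Big(\ln\pi_i+\frac{M(z_i)}{\pi_i}-1\Big),$$
$$B=\sum_x\left(\int_{t(x)}^{q(x)}w(\theta)\,d\theta+\int_{q(x)}^1w(\theta)\frac{M(x)}\theta\,d\theta\right)-\frac12.$$
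We compare these with two quantities that do not depend on the reply:
$$A^*=\frac1p\sum_i\ln M(z_i),\qquad B^*=\sum_x\int_{t(x)}^1w(\theta)\min\Big\{1,\frac{M(x)}\theta\Big\}d\theta-\frac12 .$$
Every reply that passes Step 3 satisfies
$$A-A^*=\frac1p\sum_i\psi\Big(\frac{M(z_i)}{\pi_i}\Big)\ge0,\qquad B\ge B^*.\tag{5}$$
The second inequality follows by comparing integrands.

**Definition 4.2.** The first message is *good* if:

- (G1) $|A^*+B^*|\le\delta$;
- (G2) $\mathbb E_{y\sim M}[\phi(t(y))^2]\le1000N/p$;
- (G3) every $y$ appears at most $40NM(y)$ times among the $z_i$.

By Proposition A.1, the first message is good with probability at least $0.97$. By Proposition A.2, for a good first message and any reply that passes Step 3,
$$\Pr\Big[|\widehat S-S|\le\delta\sqrt{1+|S|}\Big]\ge0.99.\tag{6}$$

### 4.1 Protocol 4.1.1 is Complete

**Claim 4.3.** *Fix $Q$ satisfying (3). With probability at least $0.95$, the first message is good, the honest reply passes Step 3, and $|S|\le3\delta$.*

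*Proof.* The expected length of the list is at most $\sum_xpM_Q(x)=p$, so it exceeds $100p$ with probability at most $0.01$. By (G3) and (3), $f(y)\le 41N/p$.

By (2), (3) and (5), $A-A^*\le4\gamma^2\le\delta$.

The integrands of $B$ and $B^*$ differ only for $\theta$ between $M(x)$ and $M_Q(x)$. This interval has length at most $\gamma M(x)$, and on it the difference is $w(\theta)|1-M(x)/\theta|\le2\gamma w(\theta)$. By (4),
$$\mathbb E[B-B^*]\le\sum_x2\gamma^2M(x)\le\delta/100 .$$
So $B-B^*\le\delta$ with probability at least $0.99$. Together with (G1) and (5), this gives $-\delta\le S\le3\delta$. ∎

In this event, (6) gives $\widehat S\le5\delta$ with probability at least $0.99$. Including the chance that (3) fails, the completeness error is at most $0.07$.

### 4.2 Protocol 4.1.1 is Sound

**Claim 4.4.** *Suppose the first message is good, the reply passes Step 3, and its tags are not $\sigma$-accurate. Then $S\ge9\delta$.*

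*Proof.* By (2), (5) and Cauchy–Schwarz,
$$A-A^*\ge\frac12\Big(\frac1p\sum_id(\pi_i,M(z_i))\Big)^2\ge\frac{\sigma^2}2=10\delta .$$
Therefore $S\ge(A-A^*)+(A^*+B^*)\ge9\delta$. ∎

By (6) and $\delta\le1/20$, with probability at least $0.99$ we then have $\widehat S\ge S-\delta(1+S)\ge7\delta$, and the verifier rejects. This proves Theorem 4.1.

### 4.3 From verified tagged sample to property verification

Let $\mathrm{sp}(M)$ be the law of the number $M(z)$ for $z\sim M$. For two laws on the positive reals, let $\mathcal W$ be the minimum of $\mathbb E[d(u,v)]$ over their couplings. This is a metric, and it is at most the total variation distance. The next lemma is a bounded-cost version of the relative earthmover bound of [VV11a].

**Lemma 4.5.** *For any $M,M'$ with full support on $[N]$, some permutation $\beta$ satisfies $\Delta(M,M'\circ\beta)\le\mathcal W(\mathrm{sp}(M),\mathrm{sp}(M'))$.*

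*Proof.* Lift an optimal coupling of the two laws to a coupling $\Gamma(x,y)$ of $M$ and $M'$. The matrix
$$E(x,y)=\Gamma(x,y)/\max\{M(x),M'(y)\}$$
has row and column sums at most $1$, and
$$\sum_{x,y}E(x,y)\min\{M(x),M'(y)\}=1-\mathcal W(\mathrm{sp}(M),\mathrm{sp}(M')).$$
Increase $E$ to a doubly stochastic matrix. By Birkhoff's theorem, some permutation $\beta$ makes $\sum_x\min\{M(x),M'(\beta(x))\}$ at least this large. That sum equals $1-\Delta(M,M'\circ\beta)$. ∎

We add one step to the protocol. The prover also sends the histogram of $Q$, which has $O(L/\sigma)$ entries and determines $\mathrm{sp}(M_Q)$. The verifier checks that it describes a distribution over $[N]$. It also checks that the empirical law of the tags is within total variation $\sigma$ of $\mathrm{sp}(M_Q)$.

**Lemma 4.6.** *The honest prover passes the extended protocol with probability at least $0.92$. For any prover, the probability that the verifier accepts a histogram with $\min_\beta\Delta(D,Q\circ\beta)>8\sigma$ is at most $0.05$.*

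*Proof.* The empirical law of $p$ draws from a law on $k$ points is at expected distance at most $\sqrt{k/p}$ from it. For $k=O(L/\sigma)$ and large $C$, the distance is at most $\sigma/2$ with probability at least $0.99$.

The honest tags are independent draws from a law on $O(L/\sigma)$ points. That law is within $\Delta(M,M_Q)\le\gamma$ of $\mathrm{sp}(M_Q)$. This proves the first statement.

For the second, split $[a,1]$ into $O(L/\sigma)$ intervals of $d$-diameter at most $\sigma$, and apply the same bound to the intervals. With probability at least $0.99$, the empirical law of the true values $M(z_i)$ is within $\mathcal W$-distance $2\sigma$ of $\mathrm{sp}(M)$. If the tags are also $\sigma$-accurate and the new check passes, the triangle inequality gives $\mathcal W(\mathrm{sp}(M),\mathrm{sp}(M_Q))\le4\sigma$. Now apply Lemma 4.5, and recall that mixing with $U$ halves distances. ∎

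*Proof of Theorem 1.1.* Run the extended protocol with $\sigma=\rho/32$. The hypotheses give $p\le N^{0.9}$ and $p+n=O(N/(p\rho^4))$. If the verifier has not rejected, it approximates $\Delta(Q,\mathcal P)$ within $\rho/5$, and accepts if the result is below $\varepsilon_c+\rho/2$.

The honest $Q$ is within $\gamma$ of $D$ by (3), which gives completeness. For soundness, Lemma 4.6 and label-invariance show that, except with probability $0.05$, an accepted histogram has $\Delta(Q,\mathcal P)\ge\varepsilon_f-\rho/4$. ∎

**Corollary 4.7.** *Let $\rho\ge N^{-1/5}$, and let $D'$ be given explicitly or by sample access. A 2-message public-sample protocol verifies $\Delta(D,D')$ to within $\rho$, using $O(\sqrt N/\rho^2)$ samples and $O(\sqrt N\log N/\rho^2)$ bits.*

*Proof.* Take $p=\lfloor\sqrt N/\rho^2\rfloor$ and $\sigma=\rho/32$. The function $(u,v)\mapsto(1-v/u)_+$ is 1-Lipschitz in each argument with respect to $d$. For explicit $D'$, average over the tagged sample in the formula
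$$\Delta(D,D')=2\,\mathbb E_{z\sim M}\big(1-M_{D'}(z)/M(z)\big)_+ .$$

For unknown $D'$, let $\bar D=(D+D')/2$. Draw $p$ samples of $M_{\bar D}$, choosing between $M_D$ and $M_{D'}$ by public coins. Run the protocol for $\bar D$ on all of them. In parallel, run it for $D$ on the first $\lceil p/4\rceil$ samples that came from $M_D$, which exist with probability $1-o(1)$. On these samples, accurate $\bar D$-tags have average error at most $4\sigma$. Substitute both tags in
$$\Delta(D,D')=4\,\mathbb E_{z\sim M}\big(1-M_{\bar D}(z)/M(z)\big)_+ .$$
The error is at most $20\sigma$, plus a sampling error that is $o(\rho)$ with probability $1-o(1)$. A union bound over the two runs finishes the proof. ∎

## 5 Lower Bounds for Public-Sample Protocols

### 5.1 Published samples are necessary

We first show that a short message about a vector $X$ does not reveal which of two values carries a small perturbation. Write $e_u$ for the point mass at $u$.

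**Lemma 5.1.** *Let $G$ be a strictly positive measure on $\{0,1,\dots\}$ of mass $g$. Let $F$ be a signed measure of mass $0$ with $G+F\ge0$. Suppose that $u\ne v$, that $\Lambda$ is a nonnegative measure, and that*
$$\Pi=\Lambda+e_u\otimes(G+F)+e_v\otimes G,\qquad \Pi'=\Lambda+e_u\otimes G+e_v\otimes(G+F)$$
*are probability measures. Draw $(X_x,Z_x)_{x\in[N]}$ i.i.d. from $\Pi$ or from $\Pi'$. For any $b$-bit function $\tau$, the two laws of $(\tau(X),Z)$ are within distance $\sqrt{2b\chi}$, where $\chi=\frac1g\sum_zF(z)^2/G(z)$.*

*Proof.* Condition on which coordinates were drawn from $\Lambda$, and on their values. This information has the same law in both cases.

On each remaining coordinate, $X_i$ is uniform on $\{u,v\}$, and $Z_i$ has conditional law $\bar P\pm F/(2g)$, where
$$\bar P=(G+F/2)/g\ge G/(2g).$$
The two cases differ only by swapping the signs. So the marginal of $\tau$ and the marginal of $Z$ are the same in both.

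Let $O_i=(\tau,X_{<i})$, and write $\Pr[X_i=u\mid O_i]=(1+\xi)/2$. Given $O_i$, the law of $Z_i$ is $\bar P\pm\xi F/(2g)$. Bounding KL divergence by $\chi^2$ divergence, and then using Pinsker's inequality,
$$I(O_i;Z_i)\le\chi\,\mathbb E[\xi^2]/2\le\chi\, I(O_i;X_i).$$
Given $X_{<i}$, the variables $Z_{<i}$ are independent of $(X,Z_i)$. Hence
$$I(\tau;Z)\le\sum_iI(O_i;Z_i)\le\chi\sum_iI(O_i;X_i)=\chi\, I(\tau;X)\le\chi b.$$
By Pinsker's inequality, both laws are within $\sqrt{\chi b/2}$ of the same product law. ∎

We now prove Theorem 1.2.

**The hard instances.** Let $T=(N/\rho^2)^{2/3}/\log^2N$, so that $p,s,c\le T\le N^{14/15}$. Let $K=2^J$ be the largest power of two that is at most $N/(400T)$. Then $J=\Theta(\log N)$. Set
$$\zeta=\tfrac14-\tfrac\rho2,\qquad \kappa=\zeta/J,\qquad \epsilon=8\rho.$$
Define a law $\mu$ by $\mu(0)=\zeta$ and $\mu(2^j)=\kappa/(2^j-1)$ for $1\le j\le J$, with the remaining mass on $1$. It has mean $1$, and satisfies $\mu(1)\ge\frac12$ and $\mu(u)\ge\kappa/u$ for $u=1,2,4,\dots,K$.

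Draw $X_x\sim\mu$ independently for $x\in[N]$. Obtain $Y$ by replacing each entry equal to $1$ with $1\pm\epsilon$, using independent fair signs. Let $D_X,D_Y$ be the normalizations of $X,Y$.

**Claim 5.2.** *With probability $1-o(1)$, we have $\|X\|_1,\|Y\|_1\ge N/2$, as well as $\Delta(D_X,U)\le\frac14$ and $\Delta(D_Y,U)\ge\frac14+\rho$.*

*Proof.* All entries have mean $1$ and second moment $O(K)$. Moreover, $\frac12\mathbb E|X_x-1|=\zeta$ and $\frac12\mathbb E|Y_x-1|=\zeta+\mu(1)\epsilon/2\ge\zeta+2\rho$. The corresponding averages over $x$ have standard deviation $O(\sqrt{K/N})=O(T^{-1/2})=o(\rho)$. Apply Chebyshev's inequality, and note that normalizing then changes each distance by $o(\rho)$. ∎

**Three experiments.** Let $\lambda=400s/N$ and $\lambda'=400p/N$. Then $\lambda'\le\lambda\le1/K$. We generate Poisson count vectors $Z'$ and $Z$, whose entries are independent given $X,Y$, with these means:

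| Experiment | Mean of $Z'_x$ | Mean of $Z_x$ |
|---|---|---|
| 1 | $\lambda'X_x$ | $\lambda X_x$ |
| 2 | $\lambda'X_x$ | $\lambda Y_x$ |
| 3 | $\lambda'Y_x$ | $\lambda Y_x$ |

Order each of the two multisets at random. Use the first $p$ elements from $Z'$ as the published samples, and the first $s-p$ from $Z$ as the final batch. Pad with a fixed element if there are too few. In all three experiments, the prover follows the honest strategy for $D_X$.

In the event of Claim 5.2, Chebyshev's inequality shows that padding occurs with probability at most $0.02$. Without padding, Experiment 1 is an honest execution on $D_X$, and Experiment 3 is an execution on $D_Y$ with a cheating prover. Their acceptance probabilities therefore differ by at least $\frac13-0.04-o(1)$.

Let $P_v$ be the Poisson law with mean $\lambda v$. We will use the identity
$$\sum_z\frac{P_v(z)P_{v'}(z)}{P_u(z)}=\exp\Big(\frac{\lambda(v-u)(v'-u)}u\Big).\tag{7}$$
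Since $(1+\epsilon)^z+(1-\epsilon)^z\ge2$, we also have
$$\tfrac12(P_{1+\epsilon}+P_{1-\epsilon})\ge e^{-\lambda}P_1.\tag{8}$$

**Claim 5.3.** *The acceptance probabilities in Experiments 2 and 3 differ by $O(\sqrt{ps\rho^4/N})$.*

*Proof.* Condition on $X$. The pairs $(Z'_x,Z_x)$ are independent, and their laws differ only where $X_x=1$. For such $x$, let $f_2,f_3$ be their densities with respect to $\mathrm{Poi}(\lambda')\otimes\mathrm{Poi}(\lambda)$.

Under this reference measure, $f_2=\mathbb E[f_3\mid Z_x]$. By (7), applied with $\lambda$ and with $\lambda'$,
$$\mathbb E(f_3-f_2)^2=\cosh((\lambda+\lambda')\epsilon^2)-\cosh(\lambda\epsilon^2)=O(\lambda\lambda'\epsilon^4).$$
By (8), $f_2\ge1/e$, so the $\chi^2$ divergence has the same order. The total KL divergence is thus $O(N\lambda\lambda'\epsilon^4)$, and Pinsker's inequality applies. ∎

**Claim 5.4.** *The acceptance probabilities in Experiments 1 and 2 differ by $o(1)$.*

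*Proof.* Fix both parties' coins, and the randomness used to generate and order $Z'$ from $X$. The published samples and the prover's replies are now a function $\tau(X)$ of $b=c+p\lceil\log_2N\rceil=O(T\log N)$ bits. This function is the same in both experiments. It suffices to compare the two laws of $(\tau(X),Z)$.

Define
$$F=\mu(1)\big(\tfrac12P_{1+\epsilon}+\tfrac12P_{1-\epsilon}-P_1\big),\qquad \Pi_*=\sum_v\mu(v)\,e_v\otimes P_v,\qquad \Pi_j=\Pi_*+e_{2^j}\otimes F.$$
Each pair $(X_x,Z_x)$ has law $\Pi_*$ in Experiment 1 and $\Pi_0$ in Experiment 2. We pass through the hybrids $\Pi_0,\Pi_1,\dots,\Pi_J,\Pi_*$.

*The size of $F$.* Let $1\le u\le K$, and put
$$m_k=\tfrac12(1+\epsilon-u)^k+\tfrac12(1-\epsilon-u)^k-(1-u)^k.$$
Then $m_0=m_1=0$. Since $|v-u|\le u$ for $v\in[0,2]$, Taylor's theorem gives $|m_k|\le\epsilon^2k^2u^{k-2}$. Expanding (7) and using $\lambda u\le1$,
$$\sum_z\frac{F(z)^2}{P_u(z)}=\mu(1)^2\sum_{k\ge2}\frac{(\lambda/u)^k}{k!}m_k^2=O\Big(\frac{\epsilon^4\lambda^2}{u^2}\Big).\tag{9}$$

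*From $\Pi_j$ to $\Pi_{j+1}$.* Apply Lemma 5.1 with $u=2^j$, $v=2u$ and $G=\frac\kappa{6u}P_u$. There are two conditions to check.

- Since $P_{2u}\ge P_u/e$, both $\mu(u)P_u$ and $\mu(2u)P_{2u}$ dominate $G$. So $\Lambda=\Pi_*-(e_u+e_{2u})\otimes G$ is nonnegative.
- By convexity, $F(0)\ge0$. For $z\ge1$, (8) gives $F(z)\ge-\lambda P_1(z)$, while $G(z)\ge\frac\kappa{6e}P_1(z)$. As $\lambda=O(N^{-1/15})$, we get $G+F\ge0$.

In particular, all the hybrids are probability measures. By (9), $\chi=O(J^2\rho^4\lambda^2)$ at every scale. The $J$ steps together contribute distance
$$O\big(J^2\rho^2\lambda\sqrt b\big)=O\big(\log^{5/2}N\cdot\rho^2T^{3/2}/N\big)=o(1).$$

*From $\Pi_J$ to $\Pi_*$.* By (9), the KL divergence between the $N$-fold products is at most
$$N\sum_z\frac{F(z)^2}{\mu(K)P_K(z)}=O\Big(\frac{NJ\rho^4\lambda^2}K\Big)=O\Big(\frac{J\rho^4T^3}{N^2}\Big)=o(1).\qquad∎$$

Experiments 1 and 3 differ by a constant, so Claims 5.3 and 5.4 force $ps\rho^4/N=\Omega(1)$. This proves Theorem 1.2.

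### 5.2 From protocols to testers

*Proof of Theorem 1.3.* Treat the final batch as a last round with an empty reply. For a history $h$ preceding round $i$, the optimal acceptance probability satisfies
$$V_i(h)=\mathbb E_{\omega_i}\max_mV_{i+1}(h,\omega_i,m).$$
On complete histories, the value is the verifier's decision.

The tester draws $k=200(c+1)$ independent copies $\omega_i^1,\dots,\omega_i^k$ of each batch, using $ks$ samples in total. Reusing these copies for all histories, it computes
$$\widehat V_i(h)=\frac1k\sum_{j=1}^k\max_m\widehat V_{i+1}(h,\omega_i^j,m),$$
and accepts with probability $\widehat V_1$. For fixed $h$, the value $\widehat V_i(h)$ depends only on the copies of batches $i,i+1,\dots$. Backward induction and Jensen's inequality give $\mathbb E\widehat V_1\ge V_1$.

For the other direction, let $\eta=0.1$. We claim that
$$\mathbb E\,e^{\eta k\widehat V_i(h)}\le2^{c_i+c_{i+1}+\cdots}\big(1+(e^\eta-1)V_i(h)\big)^k.$$
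On complete histories this is an equality. For the inductive step, condition on $\omega_i^1,\dots,\omega_i^k$, and let $W_j=\max_m\widehat V_{i+1}(h,\omega_i^j,m)$. Apply Hölder's inequality, and then bound each maximum by a sum over the $2^{c_i}$ replies:
$$\mathbb E\prod_je^{\eta W_j}\le\prod_j\big(\mathbb E\,e^{\eta kW_j}\big)^{1/k}\le2^{c_i+c_{i+1}+\cdots}\prod_j\Big(1+(e^\eta-1)\max_mV_{i+1}(h,\omega_i^j,m)\Big).$$
Averaging over the independent $\omega_i^j$ proves the claim.

By Jensen's inequality,
$$\mathbb E\widehat V_1\le\frac{c\ln2}{\eta k}+\frac{e^\eta-1}\eta V_1\le0.04+1.06V_1.$$
So the tester accepts YES instances with probability at least $2/3$, and NO instances with probability at most $0.4$. A constant number of repetitions completes the proof. ∎

## A Concentration Analysis

### A.1 The first message

**Proposition A.1.** *The first message is good with probability at least $0.97$.*

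*Proof.* We show that each condition fails with probability at most $0.01$.

*(G1).* The variable $A^*$ has mean $-H(M)$ and standard deviation at most $L/\sqrt p$.

For each $x$,
$$\int_a^1\min\{1,M(x)/\theta\}\,d\theta=M(x)-a+M(x)\ln\frac1{M(x)},$$
and summing over $x$ gives (1). Write $B^*+\frac12=\int_a^1\Phi_\theta\,d\theta$, where
$$\Phi_\theta=w(\theta)\sum_x\mathbf 1[t(x)\le\theta]\min\{1,M(x)/\theta\}.$$
By (1) and (4), $|\mathbb EB^*-H(M)|\le2(L+1)/N^2\le\delta/2$.

For $\theta\ge1/p$, the variable $\Phi_\theta$ is constant. For $\theta<1/p$, pairwise independence and (4) give
$$\mathrm{Var}\,\Phi_\theta\le w(\theta)\sum_x\frac{M(x)}\theta=\frac1{p\theta^2}.$$
By Minkowski's inequality, $B^*$ has standard deviation at most $\int_a^1\frac{d\theta}{\theta\sqrt p}=L/\sqrt p$. Since $p\ge CL^2/\sigma^4$, Chebyshev's inequality gives (G1) for large $C$.

*(G2).* We have $\phi(t(y))\le L+1/(pt(y))$, and
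$$\mathbb E\frac1{(pt(y))^2}=\frac1{p^2}\int_a^\infty\frac{2\Pr[t(y)\le\theta]}{\theta^3}\,d\theta\le\frac2{pa}=\frac{4N}p.$$
So $\mathbb E\,\phi(t(y))^2\le2L^2+8N/p\le10N/p$ for every $y$. Apply Markov's inequality.

*(G3).* The number of appearances of $y$ is binomial with mean $pM(y)$. Let $k=40NM(y)\ge20$. By the Chernoff bound, this number reaches $k$ with probability at most $(ep/(40N))^k\le N^{-2}$. Take a union bound over $y$. ∎

### A.2 The final batch

**Proposition A.2.** *If the first message is good and the reply passes Step 3, then (6) holds.*

*Proof.* By (5) and (G1), $A-A^*\le S+\delta$. By (2),
$$\mathbb E_{y\sim M}f(y)=\frac1p\sum_i\frac{M(z_i)}{\pi_i}\le2+2(A-A^*)\le3(1+|S|).$$
Step 3 ensures $0\le f\le80N/p$, so $\mathbb Ef^2\le240(1+|S|)N/p$. Since $q\ge t$ and $\phi$ is nonnegative and decreasing, (G2) gives $\mathbb E\,\phi(q(y))^2\le1000N/p$. Therefore
$$\mathrm{Var}\,\widehat S\le\frac{2480\,N(1+|S|)}{np}\le\frac{\delta^2(1+|S|)}{100}$$
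for large $C$. Apply Chebyshev's inequality. ∎

### A.3 The honest prover

**Proposition A.3.** *Using $O(NL/\sigma^2)$ samples and $\widetilde O(N/\sigma^2)$ time, one can compute a distribution $Q$ that satisfies (3) with probability at least $0.99$. It has $O(L/\sigma)$ distinct probabilities, each a rational of $O(\log N)$ bits.*

*Proof.* Let $\gamma'=\gamma/10$, and let $\widehat D$ be the empirical distribution of $O(NL/\gamma'^2)$ samples. By Bernstein's inequality and a union bound, with probability at least $0.99$,
$$|\widehat D(x)-D(x)|\le\gamma'(D(x)+1/N)\quad\text{for all }x.$$

Let $k(x)$ be the least integer of the form $\lceil(1+\gamma')^j\rceil$, with $j\ge0$, that is at least $N\widehat D(x)/\gamma'$. These integers take $O(L/\sigma)$ values, and
$$\widehat D(x)\le\gamma'k(x)/N\le(1+\gamma')\widehat D(x)+\gamma'/N.$$
The middle terms sum to a number in $[1,1+2\gamma']$. Hence $Q(x)=k(x)/\sum_yk(y)$ satisfies $|Q(x)-\widehat D(x)|\le2\gamma'(\widehat D(x)+1/N)$. It follows that $|Q(x)-D(x)|\le\gamma(D(x)+1/N)$, which is (3). ∎
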